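\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title{Global stability conditions of an ODE arising in feed-forward control of muscles with routing points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a link driven, without gravity, by two muscles with constant tensions whose routing points turn by half of the joint angle. Kosugi, Kino, Goto and Matsutani gave a sufficient condition for a target angle to be locally asymptotically stable. We prove that if their condition holds at one target, then every target in $[-\pi,\pi]$ that positive tensions can balance is asymptotically stable and attracts all motions starting from rest in $[-\pi,\pi]$. With sufficiently stiff joint stops around the target, it attracts all motions. A weaker hypothesis, one explicit inequality on the muscular arrangement, is enough. This inequality is also necessary when each muscle is attached symmetrically to the base and to the link. For general arrangements we give necessary and sufficient conditions in terms of the derivatives of the muscular lengths. The criteria for all targets to be stable extend to planar fingers with any number of joints and with multiarticular muscles whose tensions are nondecreasing functions of length.
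\end{abstract}

\tableofcontents

\section{Introduction}

A limb can reach a posture without sensory feedback if its muscles make that posture an attracting equilibrium. This idea underlies the equilibrium point hypothesis \cite{F}. In robotics it leads to a simple control: one applies constant muscular tensions that balance at the target and waits for the motion to settle.

Whether the motion settles depends on where the muscles are attached. Kino et al.\ studied this dependence for a 2-link-6-muscle arm with straight muscles, numerically in \cite{KKMTN} and by Taylor expansion in \cite{KOMT}. Conditions at a target posture for other systems with several joints were later given by Ishikawa et al.\ \cite{INES}, Ochi et al.\ \cite{OKTK} and Komada et al.\ \cite{KFTOK}. The work closest to ours is that of Kosugi, Kino, Goto and Matsutani \cite{KKGM}, who considered a finger model in which each muscle bends at a routing point. Their main theorem gives local asymptotic stability at targets where the lengths of all four muscle segments have positive second derivatives. It gives no region of attraction and leaves the other targets undecided. We know of no stronger result for this model.

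Let us describe the model of \cite{KKGM}. A link turns in a plane about a joint on a fixed base, and $\theta$ is the joint angle. Muscle $i$ ($i=1,2$) runs from the base to a routing point and from there to the link. The routing point is the tip of a virtual link of length $\ell_i$, which turns by $\theta/2$. There is viscous friction at the joint and no gravity. Put
\[
e(\theta):=\Big(\sin\frac\theta2,\ \cos\frac\theta2\Big).
\]
The attachment points are described by
\[
X_{11}:=(L_0-b_1,d_1),\quad X_{12}:=(r_1,s_1),\quad X_{21}:=(b_2-L_0,d_2),\quad X_{22}:=(-r_2,s_2),
\]
where $L_0,b_i,d_i,r_i,s_i,\ell_i$ are positive constants. The lengths of the segments and of the muscles are
\[
q_{ij}(\theta):=|X_{ij}-\ell_ie(\theta)|,\qquad q_i:=q_{i1}+q_{i2}.
\]
For a target $\theta_d$ and a gain $k>0$, the tensions are $F_1:=kq_2'(\theta_d)$ and $F_2:=-kq_1'(\theta_d)$. The motion obeys
\begin{equation}\label{meq}
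I\ddot\theta+\mu\dot\theta+P'(\theta)=0,\qquad P:=F_1q_1+F_2q_2,
\end{equation}
where $I,\mu>0$. We regard \eqref{meq} as an equation for $\theta\in\RR$ and take targets in $J:=[-\pi,\pi]$. A target is \emph{admissible} if $F_1,F_2>0$. Joint stops are modeled, as in \cite[(5.1)]{KKGM}, by
\begin{equation}\label{peq}
I\ddot\theta+\mu\dot\theta+P'(\theta)+B'(\theta)=0,\qquad
B(\theta):=\frac{1}{2\ep}\operatorname{dist}\big(\theta,[\theta_{\min},\theta_{\max}]\big)^2 .
\end{equation}

Our aim is to decide when this control works for all admissible targets and from all initial angles. Under the assumptions \eqref{standing} below, which are also made in \cite{KKGM}, we prove the following.
\begin{itemize}
\item One explicit inequality, \eqref{H}, makes every admissible target asymptotically stable. The target then attracts every solution of \eqref{meq} that starts from rest in $J$. It attracts every solution of \eqref{peq} if the stops enclose it and are stiff enough. The inequality holds whenever the theorem of \cite{KKGM} applies to at least one target.
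\item For symmetric muscles, that is, when $X_{i1}=X_{i2}$, the inequality is also necessary. If it fails, the unstable targets form exactly one compact interval.
\item For arbitrary muscles, all admissible targets are stable if and only if a Wronskian of $q_1'$ and $q_2'$ is nonnegative at all of them. In that case the global conclusions above hold as well.
\item For a planar finger with $n$ joints and $m$ muscles, the corresponding criteria give a unique equilibrium in $J^n$, which is globally asymptotically stable with stiff stops. The muscles may cross several joints, and the tensions may be positive nondecreasing $C^1$ functions of the lengths.
\end{itemize}
For nonsymmetric muscles we do not claim that \eqref{H} is necessary. There the exact condition is the Wronskian inequality, which has to be checked on the whole admissible set.

The use of the potential $P$ comes from \cite{KKMTN,KOMT,KKGM}, and the convexity interval of a single segment was found in \cite{KKGM}. Our argument treats the segments together. By the classical symmetry of distances under inversion in a circle, $P$ is a weighted sum of distances from $e(\theta)$ to points \emph{outside} the unit disc. Minimizing such a sum over a convex set is the generalized Heron problem. We use the convexity argument behind its optimality condition (Mordukhovich, Nam and Salinas \cite{MNS}) and the weighted barycenter of Weiszfeld \cite{W}. Uniqueness of the minimizer in such problems is studied in \cite{CL,NCP}. For \eqref{meq} we need more, namely control of all critical points on the circle.

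Section \ref{sec:pre} collects standard facts on damped mechanical systems. The stability conditions are stated in Section \ref{sec:cond} and proved in Section \ref{sec:proof}. Section \ref{sec:multi} treats several joints. In Section \ref{sec:num} we apply the conditions to the simulations and experiments of \cite{KKGM}.

\section{Preliminaries}\label{sec:pre}

We begin with LaSalle's invariance principle. Throughout, \emph{unstable} means not Lyapunov stable.

\begin{prop}[\cite{L}]\label{prop:LaSalle}
Let $g:\RR^N\to\RR^N$ be locally Lipschitz, and let $V\in C^1(\RR^N)$ satisfy $\lan\nabla V,g\ran\le0$. If a solution of $\dot x=g(x)$ is bounded for $t\ge0$, then its $\omega$-limit set is nonempty, invariant and contained in $\{\lan\nabla V,g\ran=0\}$.
\end{prop}

We apply it to the Lagrange equation
\begin{equation}\label{Leq}
\frac{d}{dt}\big(M(\theta)\dot\theta\big)-\frac12\nabla_\theta\lan M(\theta)\dot\theta,\dot\theta\ran+D(\theta)\dot\theta+\nabla U(\theta)=0,\qquad\theta\in\RR^n .
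\end{equation}
Here $M$ and $D$ are smooth, symmetric, uniformly positive definite matrices, and $\nabla U$ is locally Lipschitz. We identify a critical point $\theta_*$ of $U$ with the equilibrium $(\theta_*,0)$. The next proposition is classical. We include a proof because we need it for degenerate critical points too.

\begin{prop}\label{prop:mech}
\begin{itemize}
\item[\textup{(i)}] Suppose that a solution $\theta(t)$ stays in a compact set in which $\theta_*$ is the only critical point of $U$. Then $(\theta(t),\dot\theta(t))\to(\theta_*,0)$ as $t\to\infty$.
\item[\textup{(ii)}] An isolated critical point of $U$ is asymptotically stable if it is a local minimizer, and unstable otherwise.
\item[\textup{(iii)}] If $U(\theta)\to\infty$ as $|\theta|\to\infty$ and $U$ has only one critical point, then this point is globally asymptotically stable.
\end{itemize}
\end{prop}

\begin{proof}
The energy $E:=\frac12\lan M\dot\theta,\dot\theta\ran+U$ satisfies $\dot E=-\lan D\dot\theta,\dot\theta\ran\le0$. In (i), $\dot\theta$ is therefore bounded and the solution exists for all $t\ge0$. An invariant subset of $\{\dot\theta=0\}$ consists of equilibria, so Proposition \ref{prop:LaSalle} gives (i).

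For (ii), take a closed ball $N$ centered at the critical point $\theta_*$ and containing no other critical point. If $\theta_*$ is a local minimizer, it is a strict one. Then $E-U(\theta_*)$ is a Lyapunov function, so $\theta_*$ is Lyapunov stable, and it is attracting by (i). Otherwise there are solutions starting from rest arbitrarily near $\theta_*$ with $E<U(\theta_*)$. They cannot converge to $(\theta_*,0)$, so they leave $N$ by (i).

In (iii), the critical point minimizes $U$ and all solutions are bounded. Hence (i) and (ii) apply.
\end{proof}

\section{Global stability conditions of a 1-link-2-muscle system with routing points}\label{sec:cond}

Put $\rho_{ij}:=|X_{ij}|$. We always assume that
\begin{equation}\label{standing}
\rho_{ij}\ne\ell_i\quad\mbox{and}\quad L_0>b_i\qquad\mbox{for }i,j=1,2 .
\end{equation}
These are the hypotheses (3.4) and (3.5) of \cite{KKGM}. We can then write
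\[
X_{ij}=\rho_{ij}e(\be_{ij}),\qquad -\pi<\be_{2j}<0<\be_{1j}<\pi .
\]
Define
\[
\lambda_{ij}:=\min\Big\{\frac{\rho_{ij}}{\ell_i},\frac{\ell_i}{\rho_{ij}}\Big\}\in(0,1),\qquad
\ga_{ij}:=2\arccos\lambda_{ij},\qquad p_{ij}:=\frac{e(\be_{ij})}{\lambda_{ij}} .
\]
The points $p_{ij}$ lie in the open upper half-plane and outside the closed unit disc. The expression
\begin{equation}\label{cosine}
q_{ij}(\theta)^2=\rho_{ij}^2+\ell_i^2-2\rho_{ij}\ell_i\cos\frac{\theta-\be_{ij}}2
\end{equation}
is symmetric in $\rho_{ij}$ and $\ell_i$. Whichever of the two is larger, we thus have
\begin{equation}\label{inv}
q_{ij}(\theta)=\min\{\rho_{ij},\ell_i\}\,|p_{ij}-e(\theta)| .
\end{equation}
Differentiating \eqref{cosine}, we also obtain
\begin{equation}\label{der}
q_{ij}'=\frac{\rho_{ij}\ell_i}{2q_{ij}}\sin\frac{\theta-\be_{ij}}2,\qquad
16\,q_{ij}''=\frac{(\rho_{ij}^2-\ell_i^2)^2}{q_{ij}^3}-q_{ij} .
\end{equation}
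By \eqref{cosine}, $|\rho_{ij}^2-\ell_i^2|-q_{ij}^2=2\rho_{ij}\ell_i\big(\cos\frac{\theta-\be_{ij}}2-\lambda_{ij}\big)$. Since $|\theta-\be_{ij}|<2\pi$ on $J$, it follows that
\begin{equation}\label{signs}
\operatorname{sgn}q_{ij}'(\theta)=\operatorname{sgn}(\theta-\be_{ij}),\qquad
\operatorname{sgn}q_{ij}''(\theta)=\operatorname{sgn}(\ga_{ij}-|\theta-\be_{ij}|)\qquad\mbox{for }\theta\in J .
\end{equation}

Our condition on the muscular arrangement is
\begin{equation}\label{H}
\max_{i,j}(\be_{ij}-\ga_{ij})\le\min_{i,j}(\be_{ij}+\ga_{ij}). \tag{H}
\end{equation}
It does not involve the target. Let $K$ be the convex hull of the four points $p_{ij}$, and set
\[
\cA:=\{\theta\in J\mid q_1'(\theta)<0<q_2'(\theta)\},\qquad
\Sigma:=\{\theta\in J\mid \sigma e(\theta)\in K\mbox{ for some }\sigma\in(0,1)\}.
\]
Thus $\cA$ is the set of admissible targets. The following proposition describes both sets.

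\begin{prop}\label{prop:sets}
\begin{itemize}
\item[\textup{(i)}] The set $\cA$ is open, and
\[
(\max_j\be_{2j},\ \min_j\be_{1j})\subset\cA\subset(\min_j\be_{2j},\ \max_j\be_{1j}).
\]
If $F_1,F_2>0$, then every critical point of $F_1q_1+F_2q_2$ in $J$ belongs to $\cA$.
\item[\textup{(ii)}] For each line segment joining two of the points $p_{ij}$, write its point nearest to the origin as $\delta e(\xi)$ with $\delta>0$ and $\xi\in J$. Then $\Sigma$ is the union of the intervals $(\xi-2\arccos\delta,\ \xi+2\arccos\delta)$ over the line segments with $\delta<1$.
\item[\textup{(iii)}] Condition \eqref{H} holds if and only if $K$ is disjoint from the open unit disc, that is, $\Sigma=\emptyset$. If \eqref{H} is strict, then $K$ is disjoint from the closed unit disc.
\end{itemize}
\end{prop}

\begin{proof}
(i) The inclusions follow from \eqref{signs}, and openness follows by continuity. By \eqref{signs} we also have
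\begin{equation}\label{halves}
q_1'<0\ \mbox{ on }[-\pi,0],\qquad q_2'>0\ \mbox{ on }[0,\pi].
\end{equation}
Hence $F_1q_1'+F_2q_2'=0$ at a point of $J$ forces $q_1'<0<q_2'$ there.

(ii) Since $0\notin K$, a ray from the origin that meets $K$ first meets it on one of these line segments. So $\Sigma$ consists of the directions of those points of the line segments that lie in the open unit disc. The endpoints lie outside the disc. Hence a line segment with $\delta<1$ meets the open disc in the whole open chord with midpoint $\delta e(\xi)$. The ends of this chord are $e(\xi\pm2\arccos\delta)$.

(iii) Condition \eqref{H} says that the intervals $[\be_{ij}-\ga_{ij},\be_{ij}+\ga_{ij}]$ have a common point $\theta_*$. Their centers lie in $J$, so we may take $\theta_*\in J$. For $\theta_*\in J$, the inequality $|\theta_*-\be_{ij}|\le\ga_{ij}$ is equivalent to $\lan p_{ij},e(\theta_*)\ran\ge1$. Thus \eqref{H} gives $|p|\ge\lan p,e(\theta_*)\ran\ge1$ for all $p\in K$. In the strict case the same argument gives $|p|>1$.

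Conversely, let $\delta e(\theta_*)$ with $\theta_*\in J$ be the point of $K$ nearest to the origin, and suppose that $\delta\ge1$. By convexity, $\lan p,e(\theta_*)\ran\ge\delta\ge1$ on $K$. This gives \eqref{H}.
\end{proof}

We call $\theta_d\in\cA$ \emph{globally stable} if, for all $I,\mu,k>0$, it is asymptotically stable for \eqref{meq} and has the following two properties.
\begin{itemize}
\item[(G1)] Every solution of \eqref{meq} with $\theta(0)\in J$ and $\dot\theta(0)=0$ satisfies $(\theta(t),\dot\theta(t))\to(\theta_d,0)$.
\item[(G2)] It is globally asymptotically stable for \eqref{peq}, with arbitrary initial angle and velocity, whenever $-\pi<\theta_{\min}\le\theta_d\le\theta_{\max}<\pi$ and
\begin{equation}\label{eps}
\ep\max_{\RR}|P'|<\min\{\pi-\theta_{\max},\ \pi+\theta_{\min}\}.
\end{equation}
\end{itemize}
A solution in (G1) may overshoot $J$ before it settles. Without stops one cannot ask for convergence from all initial data, because $P$ is $4\pi$-periodic.

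Our main theorem gives conditions in closed form.

\begin{thm}\label{thm:main}
Assume \eqref{standing}.
\begin{itemize}
\item[\textup{(i)}] If \eqref{H} holds, then $\cA$ is an interval and every $\theta_d\in\cA$ is globally stable. If \eqref{H} is strict, then every $\theta_d\in\cA$ is also locally exponentially stable for \eqref{meq}.
\item[\textup{(ii)}] Whether or not \eqref{H} holds, every $\theta_d\in\cA\setminus\Sigma$ minimizes $P$ over $\RR$ and is asymptotically stable. Every $\theta_d$ with
\begin{equation}\label{gap}
\max_j(\be_{2j}+\ga_{2j})<\theta_d<\min_j(\be_{1j}-\ga_{1j})
\end{equation}
is admissible and unstable.
\item[\textup{(iii)}] Let the muscles be symmetric, that is, $X_{i1}=X_{i2}$ for $i=1,2$. Then all admissible targets are Lyapunov stable if and only if \eqref{H} holds. If \eqref{H} fails, the unstable admissible targets form a compact interval $[\theta_-,\theta_+]$ with $\theta_-<\theta_+$, and all other admissible targets are asymptotically stable.
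\end{itemize}
\end{thm}

The second theorem gives exact conditions for arbitrary muscles. Define
\[
W:=q_1''q_2'-q_1'q_2''\ \mbox{ on }\RR,\qquad R:=-\frac{q_1'}{q_2'}\ \mbox{ on }\cA .
\]
Note that $P''(\theta_d)=kW(\theta_d)$. Part (i) below is therefore the usual second derivative test, completed in the degenerate case.

\begin{thm}\label{thm:exact}
Assume \eqref{standing}.
\begin{itemize}
\item[\textup{(i)}] A target $\theta_d\in\cA$ is asymptotically stable if $W\ge0$ in a neighborhood of $\theta_d$, and unstable otherwise.
\item[\textup{(ii)}] A target $\theta_d\in\cA$ is globally stable if and only if $R(\theta)\ne R(\theta_d)$ for all $\theta\in\cA\setminus\{\theta_d\}$.
\item[\textup{(iii)}] The following are equivalent: all admissible targets are Lyapunov stable; $W\ge0$ on $\cA$; all admissible targets are globally stable. If these hold, then $\cA$ is an interval.
\end{itemize}
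\end{thm}

\begin{rem}\label{rem:compare}
Theorem 3.3 of \cite{KKGM} concerns targets in $\Theta_0\cap\bigcap_{i,j}\Theta_{ij}$, where, in our notation,
\[
\Theta_0\subset\cA\quad\mbox{and}\quad\Theta_{ij}\subset(\be_{ij}-\ga_{ij},\ \be_{ij}+\ga_{ij}).
\]
(The statement there is printed with a union over $i,j$. Its proof uses the intersection, and Section \ref{sec:num} shows that the union cannot be meant.) If this set contains a single point, then \eqref{H} holds strictly. Theorem \ref{thm:main}(i) then replaces this set by all of $\cA$, and local stability by global stability, with no further hypothesis.
\end{rem}

\begin{rem}\label{rem:rule}
Condition \eqref{H} holds whenever $\ell_i\le\min\{d_i,s_i\}$ for $i=1,2$. Indeed, in that case $p_{ij}=X_{ij}/\ell_i$, and its second coordinate is at least $1$. So any attachment points give global stability of all admissible targets once the virtual links are this short.
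\end{rem}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:exact}}\label{sec:proof}

By a \emph{distance sum} we mean a nonempty finite sum
\[
f(\theta)=\sum_\nu w_\nu|p_\nu-e(\theta)|,
\]
where $w_\nu>0$, $|p_\nu|>1$ and each $p_\nu$ lies in the open upper half-plane. Let $K_f$ be the convex hull of the points $p_\nu$. By \eqref{inv}, the potential $P$ of an admissible target is a distance sum with $K_P=K$.

A distance sum is real analytic and $4\pi$-periodic. As in \eqref{signs}, it satisfies
\begin{equation}\label{ends}
f'(-\pi)<0<f'(\pi).
\end{equation}
In particular, it is not constant. Hence its critical points are isolated and its local extrema are strict. We shall often use the following observation.
\begin{itemize}
\item[(O)] If all critical points of $f$ in an interval are local minimizers, then there is at most one of them. The same is true for local maximizers.
\end{itemize}
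Indeed, between two strict local minimizers $f$ attains its maximum at an interior point, and this critical point is not a local minimizer.

The first lemma determines the type of a critical point from the position of $K_f$.

\begin{lem}\label{lem:bary}
Let $\theta$ be a critical point of a distance sum $f$. Then there is $\sigma\in\RR$ with $\sigma e(\theta)\in K_f$ and $\sigma\cos(\theta/2)>0$ such that the following hold.
\begin{itemize}
\item[\textup{(a)}] If $\sigma<0$, then $f''(\theta)<0$. If $\sigma>1$, then $f''(\theta)>0$.
\item[\textup{(b)}] If $\sigma\ge1$, then $\theta$ minimizes $f$ over $\RR$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u_\nu:=|p_\nu-e|$. We have $u_\nu^2=|p_\nu|^2+1-2\lan p_\nu,e\ran$, $|e'|=1/2$ and $e''=-e/4$. Therefore
\[
u_\nu u_\nu'=-\lan p_\nu,e'\ran,\qquad u_\nu u_\nu''=\frac14\lan p_\nu,e\ran-(u_\nu')^2,\qquad |u_\nu'|\le\frac12 .
\]
Set
\[
\omega_\nu:=\frac{w_\nu}{u_\nu(\theta)},\qquad \Omega:=\sum_\nu\omega_\nu,\qquad \bar p:=\frac1\Omega\sum_\nu\omega_\nu p_\nu\in K_f .
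\]
Then $0=f'(\theta)=-\Omega\lan\bar p,e'(\theta)\ran$, so $\bar p=\sigma e(\theta)$ for some $\sigma\in\RR$. The second coordinate $\sigma\cos(\theta/2)$ of $\bar p$ is positive. Moreover,
\[
f''(\theta)=\sum_\nu\omega_\nu\Big(\frac\sigma4-u_\nu'(\theta)^2\Big),
\]
which proves (a).

For $\eta\in\RR$, the Cauchy--Schwarz inequality gives
\[
u_\nu(\eta)\ge\frac{\lan p_\nu-e(\eta),\,p_\nu-e(\theta)\ran}{u_\nu(\theta)}
=u_\nu(\theta)+\frac{\lan e(\theta)-e(\eta),\,p_\nu-e(\theta)\ran}{u_\nu(\theta)} .
\]
Multiplying by $w_\nu$ and summing, we obtain
\[
f(\eta)\ge f(\theta)+\Omega(\sigma-1)\Big(1-\cos\frac{\eta-\theta}2\Big).
\]
This proves (b).
\end{proof}

We can now count the critical points in one period $[-\pi,3\pi)$.

\begin{lem}\label{lem:count}
Every distance sum $f$ has exactly one critical point in $(\pi,3\pi)$. If $K_f$ is disjoint from the open unit disc, then $f$ also has exactly one critical point in $J$.
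\end{lem}

\begin{proof}
By \eqref{ends} and periodicity, each of the two intervals contains a critical point. At a critical point in $(\pi,3\pi)$ we have $\cos(\theta/2)<0$, so $\sigma<0$ in Lemma \ref{lem:bary}, and the point is a local maximizer. At a critical point in $J$ we have $\sigma>0$. Under the hypothesis on $K_f$ this implies $\sigma\ge1$, so the point is a minimizer. In both cases (O) gives uniqueness.
\end{proof}

The next lemma passes from critical points to the dynamics.

\begin{lem}\label{lem:global}
If $\theta_d\in\cA$ is the only critical point of $P$ in $J$, then it is globally stable.
\end{lem}

\begin{proof}
Let $\theta_u$ be the critical point of $P$ in $(\pi,3\pi)$ given by Lemma \ref{lem:count}. The interval $G:=(\theta_u-4\pi,\theta_u)$ contains $J$, and $\theta_d$ is the only critical point in $G$. By \eqref{ends}, $P'(\theta)$ has the sign of $\theta-\theta_d$ on $G$. So $\theta_d$ is asymptotically stable by Proposition \ref{prop:mech}(ii).

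Since the energy does not increase, a solution of \eqref{meq} starting from rest in $J$ satisfies
\[
P(\theta(t))\le P(\theta(0))<P(\theta_u)=P(\theta_u-4\pi).
\]
Hence it stays in a compact subinterval of $G$. Proposition \ref{prop:mech}(i) gives (G1).

Next, $(\theta-\theta_d)B'(\theta)\ge0$ on $\RR$, so $\theta_d$ is the only zero of $P'+B'$ in $J$. Outside $J$ we have $|B'|>|P'|$ by \eqref{eps}. Since $P+B\to\infty$ as $|\theta|\to\infty$, Proposition \ref{prop:mech}(iii) gives (G2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
On $\cA$ we have
\begin{equation}\label{PR}
P'(\theta)=F_1q_2'(\theta)\big(R(\theta_d)-R(\theta)\big),\qquad R'=-\frac{W}{(q_2')^2}.
\end{equation}

(i) The critical point $\theta_d$ is isolated, so $W$ does not vanish identically near it. By analyticity, $W$ has a constant nonzero sign on each side of $\theta_d$, close to $\theta_d$. By \eqref{PR}, $\theta_d$ is a local minimizer of $P$ exactly when both signs are positive. Now apply Proposition \ref{prop:mech}(ii).

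(ii) By Proposition \ref{prop:sets}(i) and \eqref{PR}, the condition says that $\theta_d$ is the only critical point of $P$ in $J$. This is sufficient by Lemma \ref{lem:global}. It is necessary because a second equilibrium in $J$ contradicts (G1).

(iii) The third statement implies the first, and the first implies the second by (i). Suppose that $W\ge0$ on $\cA$, and let $\theta_d\in\cA$. Every critical point of $P$ in $J$ lies in $\cA$. It is therefore an admissible target which, for a suitable gain, has the same potential $P$. By the proof of (i) it is a local minimizer of $P$. By (O) and Lemma \ref{lem:global}, $\theta_d$ is globally stable.

Finally, suppose that the three statements hold. Then $R$ is strictly decreasing on each component of $\cA$. At an endpoint of a component exactly one of $q_1',q_2'$ vanishes, by \eqref{halves}, so $R$ tends to $0$ or $\infty$ there. Hence $R$ maps each component onto $(0,\infty)$. By (ii), $R$ is injective on $\cA$, so there is only one component.
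\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Proposition \ref{prop:sets}(iii) and Lemmas \ref{lem:count} and \ref{lem:global} show that every $\theta_d\in\cA$ is globally stable. Then $\cA$ is an interval by Theorem \ref{thm:exact}(iii). If \eqref{H} is strict, Lemma \ref{lem:bary} applies at $\theta_d$ with $\sigma>1$. So $P''(\theta_d)>0$, and both eigenvalues of the linearization of \eqref{meq} have negative real part.

(ii) Let $\theta_d\in\cA\setminus\Sigma$. In Lemma \ref{lem:bary} we have $\sigma>0$, and hence $\sigma\ge1$ by the definition of $\Sigma$. Thus $\theta_d$ minimizes $P$, and Proposition \ref{prop:mech}(ii) applies. Now suppose that \eqref{gap} holds. Then $\theta_d\in\cA$ by Proposition \ref{prop:sets}(i), and all four $q_{ij}''(\theta_d)$ are negative by \eqref{signs}. So $W(\theta_d)<0$, and $\theta_d$ is unstable.

(iii) We drop the index $j$ from $\rho_{ij},\be_{ij},\ga_{ij}$. By Proposition \ref{prop:sets}(i), $\cA=(\be_2,\be_1)$. In view of (i), we may assume that \eqref{H} fails. This means that $\be_2+\ga_2<\be_1-\ga_1$. By the proof of (ii), $W$ is negative somewhere in $\cA$. On the other hand, \eqref{signs} gives
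\[
W(\be_2)=-q_1'(\be_2)q_2''(\be_2)>0,\qquad W(\be_1)=q_1''(\be_1)q_2'(\be_1)>0 .
\]
Since $q_i=2q_{i1}$, differentiation of the second identity in \eqref{der} yields
\[
16\,q_i'''=-(1+3\chi_i)\,q_i',\qquad\mbox{where }\chi_i:=\frac{(\rho_i^2-\ell_i^2)^2}{q_{i1}^4}.
\]
Therefore
\[
W'=q_1'''q_2'-q_1'q_2'''=\frac3{16}\,(-q_1'q_2')\,(\chi_1-\chi_2).
\]
On $\cA$ the factor $-q_1'q_2'$ is positive. The factor $\chi_1-\chi_2$ is strictly increasing there, because $q_1$ decreases and $q_2$ increases. So $W$ first strictly decreases and then strictly increases on $\cA$. It has exactly two zeros $\theta_-<\theta_+$ in $\cA$, and it is negative precisely between them. Theorem \ref{thm:exact}(i) completes the proof.
\end{proof}

The following examples show the gain over the earlier condition and what can happen without \eqref{H}.

\begin{example}\label{ex:source}
In Example 4.3 of \cite{KKGM} we have $\be_{1j}=\pi/2=-\be_{2j}$ and
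\[
(\lambda_{11},\lambda_{12},\lambda_{21},\lambda_{22})=\Big(\frac1{2\sqrt2},\ \frac12,\ \frac14,\ \frac12\Big).
\]
Local stability is stated there for $\theta_d\in(0,\pi/6)$. The four second derivatives are simultaneously positive only for $|\theta_d|<\pi/6$. Condition \eqref{H} reads $-\pi/6\le\pi/6$, so every target in $\cA=(-\pi/2,\pi/2)$ is globally stable. No other target in $J$ can be balanced by positive tensions.
\end{example}

\begin{example}
Take symmetric muscles with $d_i=s_i=\ell_i$. Then $\ga_{ij}=|\be_{ij}|$, so \eqref{H} holds with equality and the theorem of \cite{KKGM} covers no target. Nevertheless every target in $\cA=(\be_{21},\be_{11})$ is globally stable. This interval tends to $(-\pi,\pi)$ as $r_i/\ell_i\to\infty$ for $i=1,2$.
\end{example}

\begin{example}
Without symmetry, the unstable targets need not form an interval. Let $\ell_1=\ell_2=1$, $\rho_{2j}=\rho_{1j}$, $\be_{2j}=-\be_{1j}$, $\cos(\be_{11}/2)=4/15$ and $\be_{12}=2\pi/3$. Take $\theta_d=0$ and choose $k$ so that $F_1=F_2=1$. Then $P$ is even. As $\rho_{11}\to\infty$ and $\rho_{12}\to1$, \eqref{der} gives
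\[
P'(\theta)\to\frac4{15}\sin\frac\theta2-\frac12\sin\frac\theta4=\frac8{15}\sin\frac\theta4\Big(\cos\frac\theta4-\frac{15}{16}\Big)\qquad\mbox{for }|\theta|<\frac{2\pi}3 .
\]
Since $\cos(\pi/8)<15/16<\cos(\pi/12)$, we have $P'(\pi/3)>0>P'(\pi/2)$ for parameters near this limit. By \eqref{ends}, $P$ then has a local minimizer in each of $(-\pi,-\pi/2)$, $(-\pi/3,\pi/3)$ and $(\pi/2,\pi)$. These are three asymptotically stable targets with the same tensions, and they are separated by unstable targets.
\end{example}

\section{Stability conditions of an $n$-link-$m$-muscle system with routing points}\label{sec:multi}

We now consider a planar chain with joint angles $\theta=(\theta_1,\dots,\theta_n)$ and $m$ muscles. A muscle crosses a joint through a routing point as before. Between two joints it runs through guides fixed on the link. If $S_a$ is the set of muscles that cross joint $a$, the length of Muscle $i$ is
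\[
q_i(\theta)=c_i+\sum_{a:\,i\in S_a}g_{ia}(\theta_a).
\]
Here $c_i\ge0$ is a constant. Each $g_{ia}$ has the form of the function $q_1$ of Section \ref{sec:cond} (a \emph{flexor} at joint $a$) or of the function $q_2$ (an \emph{extensor}), with its own parameters satisfying \eqref{standing}. We assume that every joint has at least one flexor and one extensor.

The tension of Muscle $i$ is $F_i(q_i)$, where $F_i\in C^1(\RR)$ is positive and nondecreasing. This includes constant tensions and taut elastic muscles. The motion obeys \eqref{Leq}, for arbitrary matrices $M$ and $D$ as in Section \ref{sec:pre}, with
\[
U(\theta):=\sum_{i=1}^m\int_0^{q_i(\theta)}F_i(s)\,ds .
\]
In general $U$ is not a sum of functions of single angles. Stops are described by a compact box $Q\subset(-\pi,\pi)^n$ with sides parallel to the axes, and by $B(\theta):=\operatorname{dist}(\theta,Q)^2/(2\ep)$. We require that
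\begin{equation}\label{epsn}
\ep\max_{\RR^n}|\nabla U|<\operatorname{dist}(Q,\RR^n\setminus J^n).
\end{equation}
Since $U$ is periodic, this holds for all small $\ep>0$.

\begin{thm}\label{thm:multi}
For the system above, the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] For all constant positive tensions, every equilibrium in $J^n$ is Lyapunov stable.
\item[\textup{(b)}] For every joint $a$ and all $i,h\in S_a$, we have $g_{ia}''g_{ha}'-g_{ia}'g_{ha}''\ge0$ at every point of $J$ where $g_{ia}'<0<g_{ha}'$.
\item[\textup{(c)}] For all positive nondecreasing $F_1,\dots,F_m\in C^1(\RR)$, there is exactly one equilibrium $\theta_d$ in $J^n$, and it is asymptotically stable. If $\theta_d\in Q$ and \eqref{epsn} holds, it is globally asymptotically stable for \eqref{Leq} with $U+B$ in place of $U$.
\end{itemize}
These statements are true if \eqref{H} holds at every joint, the maximum and the minimum being taken over all muscle segments at that joint. If every muscle is symmetric at every joint it crosses, this condition is also necessary.
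\end{thm}

\begin{proof}
We use the following auxiliary statement.
\begin{itemize}
\item[(d)] For every $a$ and all $w_i>0$, the distance sum $f=\sum_{i\in S_a}w_ig_{ia}$ has exactly one critical point in $J$.
\end{itemize}
Clearly (c) implies (a). We prove (a)$\Rightarrow$(b)$\Rightarrow$(d)$\Rightarrow$(c). When the joint is fixed, we write $g_i$ for $g_{ia}$.

\emph{Step 1: (a) implies (b).} Suppose that (b) fails for $a,i,h$ at a point $x$. By \eqref{ends}, $x\in(-\pi,\pi)$. The function $g_h'(x)g_i-g_i'(x)g_h$ has a nondegenerate local maximum at $x$. Give Muscles $i$ and $h$ the tensions $g_h'(x)$ and $-g_i'(x)$, and give all other muscles a small positive constant tension. Up to a constant, $U=\sum_bf_b(\theta_b)$, where each $f_b$ is a distance sum. The function $f_a$ still has a nondegenerate local maximum near $x$, and every other $f_b$ has a critical point in $J$. Together these give an isolated critical point of $U$ in $J^n$ that is not a local minimizer. It is unstable by Proposition \ref{prop:mech}(ii).

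\emph{Step 2: (b) implies (d).} Let $x\in J$ be a critical point of $f$. By \eqref{ends}, such a point exists and lies in $(-\pi,\pi)$. Put $S_\pm:=\{i\in S_a\mid\pm g_i'(x)>0\}$. The joint has a flexor and an extensor, so by \eqref{halves} not all $g_i'(x)$ vanish. Hence
\[
T:=\sum_{h\in S_+}w_hg_h'(x)=-\sum_{i\in S_-}w_ig_i'(x)>0 .
\]
At the point $x$, (b) gives
\[
T\sum_{i\in S_-\cup S_+}w_ig_i''=\sum_{i\in S_-}\sum_{h\in S_+}w_iw_h\big(g_i''g_h'-g_i'g_h''\big)\ge0 .
\]
Fix $h\in S_+$. If $g_i'(x)=0$, then $g_i''(x)\ge0$, since otherwise (b) would fail for $i,h$ just to the right of $x$. We have shown that $f''\ge0$ at every critical point in $J$, for every choice of positive weights.

To handle the case $f''(x)=0$, we vary one weight. Let $v:=f'/g_h'$ near $x$, so that $v(x)=0$. For fixed $y$ near $x$, the function $f-v(y)g_h$ has positive weights and has $y$ as a critical point. Therefore
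\[
0\le f''(y)-v(y)g_h''(y)=g_h'(y)\,v'(y).
\]
Thus $v$ is nondecreasing near $x$, and $x$ is a local minimizer of $f$. Now (O) gives (d).

\emph{Step 3: (d) implies (c).} For $\theta\in J^n$ put
\[
f_a^\theta:=\sum_{i\in S_a}F_i(q_i(\theta))\,g_{ia},\qquad\mbox{so that}\quad \partial_aU(\theta)=(f_a^\theta)'(\theta_a).
\]
By (d) and \eqref{ends}, on $J$ the function $f_a^\theta$ strictly decreases up to its critical point and strictly increases after it. The primitives of the $F_i$ are convex, so for all $\eta\in\RR^n$,
\begin{equation}\label{frozen}
U(\eta)-U(\theta)\ge\sum_{i=1}^mF_i(q_i(\theta))\big(q_i(\eta)-q_i(\theta)\big)=\sum_{a=1}^n\big(f_a^\theta(\eta_a)-f_a^\theta(\theta_a)\big).
\end{equation}
Now let $\eta$ be a minimizer of $U$ over $J^n$. By \eqref{ends} it is an interior point, and hence a critical point. We let either $B=0$, or $B$ be as above with $\eta\in Q$. In both cases we claim that $\eta$ is the only critical point of $U+B$ in $J^n$.

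Let $\theta\in J^n$ be a critical point, so that $(f_a^\theta)'(\theta_a)=-\partial_aB(\theta)$ for all $a$. Consider an index $a$ with $\theta_a\ne\eta_a$.
\begin{itemize}
\item If $\partial_aB(\theta)=0$, then $\theta_a$ is the strict minimizer of $f_a^\theta$ on $J$.
\item If $\partial_aB(\theta)>0$, then $\eta_a<\theta_a$ and $f_a^\theta$ strictly decreases on $[-\pi,\theta_a]$.
\item If $\partial_aB(\theta)<0$, then $\eta_a>\theta_a$ and $f_a^\theta$ strictly increases on $[\theta_a,\pi]$.
\end{itemize}
In each case $f_a^\theta(\eta_a)>f_a^\theta(\theta_a)$. If $\theta\ne\eta$, then \eqref{frozen} gives $U(\eta)>U(\theta)$, which is impossible. This proves the claim.

Set $\theta_d:=\eta$. The case $B=0$ and Proposition \ref{prop:mech}(ii) give the first part of (c). With stops, \eqref{epsn} gives $|\nabla B|=\operatorname{dist}(\cdot,Q)/\ep>|\nabla U|$ outside $J^n$. So $\theta_d$ is the only critical point of $U+B$ in $\RR^n$, and Proposition \ref{prop:mech}(iii) gives the second part.

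\emph{Step 4: the condition \eqref{H}.} The proof of Proposition \ref{prop:sets}(iii) applies to any finite number of points. Hence \eqref{H} at every joint implies (d), by Lemma \ref{lem:count}. Conversely, let the muscles be symmetric, so that each $g_i$ has a single pair $(\be_i,\ga_i)$. If \eqref{H} fails at joint $a$, there are $i,h\in S_a$ and $x\in J$ with $\be_h+\ga_h<x<\be_i-\ga_i$. By \eqref{signs}, $g_i'(x)<0<g_h'(x)$ and $g_i''(x),g_h''(x)<0$. So (b) fails.
\end{proof}

\section{Comparison with numerical and experimental results}\label{sec:num}

We report no new simulations or experiments. Instead we apply the theorems to the four arrangements in \cite[Section 5]{KKGM}. All of them have the target $\theta_d=\pi/12$.

\subsection{Stable cases}

The stable simulation uses the arrangement of Example \ref{ex:source}. The stable experiment uses, in millimeters,
\[
X_{11}=(198,198),\quad X_{12}=(35,35),\quad X_{21}=(-280,280),\quad X_{22}=(-35,35),\quad\ell_1=\ell_2=99 .
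\]
Here $|\be_{ij}|=\pi/2$ and $\lambda_{ij}\le1/2$, so $\ga_{ij}\ge2\pi/3$ and \eqref{H} is strict. The experiment starts from rest at $-5\pi/18$. This angle lies outside the range analyzed in \cite{KKGM}, whose lower end is greater than $-\pi/4$. Property (G1) shows that the model converges from this initial state, for every inertia, viscosity and gain.

\subsection{Unstable cases}

The unstable simulation has $L_0-b_i=50$, $d_i=30$, $r_i=15$, $s_i=25$ and $\ell_i=30$. The unstable experiment differs from the stable one in that $d_1=d_2=15$. Formula \eqref{der} gives the following values at $\pi/12$, rounded to one decimal.
\begin{center}
\begin{tabular}{|l|r|r|r|r|}\hline
 & $q_1'$ & $q_2'$ & $q_1''$ & $q_2''$\\ \hline
Simulation & $-29.3$ & $28.8$ & $0.4$ & $-2.1$\\ \hline
Experiment & $-69.7$ & $70.0$ & $1.0$ & $-6.7$\\ \hline
\end{tabular}
\end{center}
In both cases $W(\pi/12)<0$. The target is unstable by Theorem \ref{thm:exact}(i), in agreement with the reported behavior. In the simulation $q_{11}''(\pi/12)\approx1.1$ is positive, and the target belongs to the set $\Theta_0\cap\Theta_{11}$ of \cite{KKGM}. This is why the intersection is needed in Remark \ref{rem:compare}.

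\end{document}
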